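\documentclass{article}
\usepackage{times}
\usepackage{amssymb,amsfonts,amsmath,amsthm}
\usepackage[margin=1.15in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{ass}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{cor}{Corollary}

\newcommand\EE{\mathbb E}
\newcommand\RR{\mathbb R}
\newcommand\PP{\mathbb P}
\newcommand\QQ{\mathbb Q}
\newcommand\LL{\mathbb L}
\newcommand\cE{\mathcal E}
\newcommand\cF{\mathcal F}
\newcommand\cH{\mathcal H}
\newcommand\cL{\mathcal L}
\newcommand\cN{\mathcal N}
\newcommand\cO{\mathcal O}
\newcommand\cQ{\mathcal Q}
\newcommand\cW{\mathcal W}
\newcommand\pa{\partial}
\newcommand\eps{\varepsilon}

\begin{document}

\title{Local volatility and the inventory of an option dealer\\ under small temporary price impact}
\author{Claude}
\date{Autonomous unpublished manuscript}
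\maketitle

\begin{abstract}
We relate the option inventory of a dealer to her entire volatility surface. The dealer has exponential utility, holds static positions in listed calls and forwards, and hedges in one underlying asset subject to linear temporary impact $\eta$. The asset follows a diffusion, and the listed prices come from an arbitrary local volatility surface. All coefficients are smooth and bounded with bounded derivatives, and both volatilities are bounded away from zero. For each $\eta$, exactly one inventory makes the dealer quote the listed prices. We let $\eta$ vanish and the listing become dense, with a mild restriction on the first maturity if the two spot volatilities differ. Then her prices of all Lipschitz path-dependent claims converge to those of Dupire's model, whatever her risk aversion and the physical dynamics. Her call inventory, multiplied by $\sqrt\eta$, converges in the sense of distributions to an explicit differential expression in the local and physical volatilities. Both limits come with rates. Conversely, if the physical volatility does not depend on time, a smooth option book of size $\eta^{-1/2}$ that is not too concave at the last maturity moves the quotes to a local volatility model determined by a nonlinear diffusion equation.
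\end{abstract}

\section{Introduction}

We consider a dealer with exponential utility and risk aversion $\gamma$, who quotes options at their marginal indifference prices and hedges in an underlying with linear temporary impact $\eta$, as in \cite{AC,GuP}. Ekren and Nadtochiy \cite{EN} used this model to derive the price impact in the option market from the impact in the underlying. They considered a Bachelier underlying with volatility $\sigma$ and a fixed position in one Lipschitz payoff with a Lipschitz derivative. They proved that each unit held by a hedged dealer lowers her quote by
\begin{equation}\label{eq:EN}
\sqrt{2\eta\gamma}\;\EE\int_0^T\sigma^3\,\Gamma_t^2\,dt+o(\sqrt\eta),
\end{equation}
where $\Gamma$ is the frictionless gamma of the option. This describes an infinitesimal departure from frictionless prices. Market prices, however, form a surface across strikes and maturities that lies at a finite distance from the prices of the physical model. Two questions arise. Which inventory makes the dealer quote a given surface? And how does a dealer who holds this inventory price all other claims?

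Our main result, Theorem \ref{thm:main}, answers both. Let the underlying be a one-dimensional diffusion with volatility $\sigma(t,s)$, and let the listed call prices have local volatility $v(t,K)$ in the sense of Dupire \cite{Dupire}. We assume that the coefficients are smooth and bounded with bounded derivatives, and that $\sigma$ and $v$ are bounded away from zero. We do not assume that $v$ is close to $\sigma$. We let $\eta\to0$ while the listed strikes and maturities become dense. The two limits may be taken at any relative speed, except that the first maturity must not be exponentially small in $\eta^{-1/2}$ if $v$ and $\sigma$ differ at the initial point. Then the dealer's pricing measure on path space converges to the local volatility model $dS=v(t,S)dW$. Moreover, her holdings $q$ of calls with maturity $t<T$ and strike $K$ satisfy
\begin{equation}\label{eq:intro}
\sqrt{2\eta\gamma}\;q(dt,dK)\ \longrightarrow\ \left[\frac12\pa_{KK}(v-\sigma)-\pa_t\Big(\frac1v-\frac1\sigma\Big)\right]dt\,dK
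\end{equation}
in the sense of distributions, with an additional density $1/v-1/\sigma$ at the last maturity $T$. Thus, the dealer's position can be read from the smile. Note that, for $\eta=0$ and $v\not\equiv\sigma$, the surface admits arbitrage. For $\eta>0$, the pricing measure is equivalent to the physical one, so that the quadratic variation of $S$ is still governed by $\sigma$. Dupire's model is selected by utility maximization in the limit, although it is not absolutely continuous with respect to the physical model.

Our second result, Theorem \ref{thm:forward}, reads \eqref{eq:intro} in the other direction, as a nonlinear law of price impact. For a time-independent $\sigma$ and a smooth book of size $\eta^{-1/2}$ that satisfies a lower bound on its convexity at $T$, we solve \eqref{eq:intro} for $v$ and show that the quotes converge to the resulting model. The linearization of this law around any such book gives a cross-impact version of \eqref{eq:EN} in which the local volatility replaces the physical one (Corollary \ref{cor:impact}). Option positions are static throughout, and we do not treat stochastic or unbounded volatility.

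The closest earlier results are those of Dolinsky and Moshe \cite{DM} and of Dolinskyi and Dolinsky \cite{DD}. In a scaling that goes back to \cite{BS}, they compute the limiting indifference price of a large given position with a single maturity in the Bachelier model. The asymptotics of optimal positions, in the sense of \cite{ARS}, is raised as a question in \cite[Remark 2.3]{DM}; formula \eqref{eq:intro} gives it for a dense listing. The idea that dealers' inventory shapes the smile is developed in \cite{GPP}, where prices respond to risks that cannot be hedged. The relation $1/v=1/\sigma+u_{ss}$ used below has the form known from replication with permanent impact \cite{BLZ,Loeper}. There it describes a feedback on the physical price, which is absent here. Local volatility is obtained by minimizing a postulated volatility penalty in \cite{AFHS,GLW}, and related penalties appear in martingale transport \cite{BBHK} and in the scaling limits of \cite{DS}. Our penalty is derived from the hedging problem. Calibration with temporary impact is studied in \cite{BDHN} for model-free superhedging at fixed dates, and frictionless semistatic exponential hedging is treated in \cite{NWZ}.

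The main difficulty is that the dealer chooses her inventory after seeing $\eta$, from a space whose dimension grows without bound. A limit theorem for each fixed book gives no control over this choice. We need dual measures that are equivalent to the physical one, or at least absolutely continuous, that are asymptotically optimal, and that match the marginals \emph{exactly}. We construct them by coupling the price to a fast Gaussian factor in such a way that the two are independent at each fixed time. A matching lower bound, with a remainder that controls the distance to Dupire's model, follows from It\^o's formula applied to a Bregman-type function.

Section \ref{s:model} sets up the model and proves that the calibrated inventory exists and is unique. Section \ref{s:limit} contains the two bounds and Theorem \ref{thm:main}. Section \ref{s:forward} deals with a given book. The construction of the dual measures is in Appendix A, and the nonlinear diffusion equation is solved in Appendix B.

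\section{Marginal prices and the calibrated inventory}\label{s:model}

Let $S$ be the canonical process on $C([0,T])$, and let $|\cdot|_\infty$ be the uniform norm. Prices and strikes are measured from the spot, so that $S_0=0$. We write $C_b^\infty$ for the smooth functions that are bounded together with all their derivatives. A \emph{volatility function} is a function in $C^\infty_b([0,T]\times\RR)$ with a positive infimum. The following assumption is in force throughout.

\begin{ass}\label{ass:P}
Under the physical measure $\PP$,
$$
dS_t=\sigma(t,S_t)\big(\alpha(t,S_t)\,dt+dW_t\big),
$$
where $W$ is a Brownian motion, $\sigma$ is a volatility function, and $\alpha\in C_b^\infty$.
\end{ass}

The filtration $(\cF_t)$ is the augmented filtration of $S$. The dealer starts with no shares and trades at a progressively measurable rate $\nu$ with $\int_0^T\nu_t^2dt<\infty$ a.s., paying $S_t+\eta\nu_t$ per share. Her gain is
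$$
\Pi(\nu):=\int_0^T\nu_t(S_T-S_t)\,dt-\eta\int_0^T\nu_t^2\,dt .
$$
For constant $\sigma$ and $\alpha=0$, this is the model of \cite{EN} without the terminal penalty. A \emph{claim} is a Borel function $X$ of the path with $|X|\le C(1+|S|_\infty)$. Its certainty equivalent is
$$
V(X):=\sup_\nu\Big\{-\frac1\gamma\log\EE\, e^{-\gamma(X+\Pi(\nu))}\Big\}.
$$
The risk aversion $\gamma>0$ is fixed, and we set
$$
\eps:=\sqrt{2\eta\gamma},\qquad \kappa:=\gamma/\eps=\sqrt{\gamma/(2\eta)} .
$$
For a volatility function $v$, we denote by $\LL^v$ the law of the solution to $dS=v(t,S)dW$, $S_0=0$, and by $\rho^v(t,\cdot)$ the density of $S_t$ under $\LL^v$. This density is smooth and positive for $t>0$.

\subsection{Dual representation}

Let $\cQ$ be the set of probability measures $\QQ\ll\PP$ with finite relative entropy $\cH(\QQ|\PP)$. Since $\EE\, e^{a|S|_\infty^2}<\infty$ for small $a>0$, the entropy inequality gives
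\begin{equation}\label{eq:moment}
\EE^\QQ|S|_\infty^2\le C\big(1+\cH(\QQ|\PP)\big).
\end{equation}
For $\QQ\in\cQ$, we define
$$
M_t:=\EE^\QQ[S_T|\cF_t],\qquad Y_t:=M_t-S_t,\qquad
J(\QQ):=\cH(\QQ|\PP)+\frac{\kappa^2}{2}\,\EE^\QQ\int_0^TY_t^2\,dt .
$$
The duality in the next proposition is due to Bank, Dolinsky and R\'asonyi \cite[Appendix A]{BDR}. We include a proof in the form that we need.

\begin{proposition}\label{prop:dual}
For every claim $X$, there is $\QQ_X\in\cQ$, equivalent to $\PP$, such that
\begin{equation}\label{eq:dual}
\gamma\EE^\QQ X+J(\QQ)\ge\gamma V(X)+\cH(\QQ|\QQ_X),\qquad\QQ\in\cQ,
\end{equation}
with equality for $\QQ=\QQ_X$. The rate $\nu^*=Y/(2\eta)$, with $Y$ computed under $\QQ_X$, is optimal, and $d\QQ_X/d\PP$ is proportional to $e^{-\gamma(X+\Pi(\nu^*))}$. For any claim $X'$, the marginal indifference price of $X'$ is
$$
\frac{d}{d\lambda}V(X+\lambda X')\Big|_{\lambda=0}=\EE^{\QQ_X}X'.
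$$
\end{proposition}

\begin{proof}
Put $Z^\nu=e^{-\gamma(X+\Pi(\nu))}$, and note that
\begin{equation}\label{eq:Pi}
\Pi(\nu)\le C|S|_\infty^2-\frac\eta2\int_0^T\nu_t^2dt .
\end{equation}
Suppose that $\EE Z^\nu<\infty$, and let $\QQ^\nu$ have density proportional to $Z^\nu$. For $\QQ\in\cQ$, Young's inequality gives $(\log Z^\nu)^+\in L^1(\QQ)$. Hence, $\EE^\QQ\int\nu^2dt<\infty$ by \eqref{eq:moment} and \eqref{eq:Pi}, and $\gamma\EE^\QQ\Pi(\nu)=\gamma\EE^\QQ\int(\nu Y-\eta\nu^2)dt\le\frac{\kappa^2}2\EE^\QQ\int Y^2dt$. Therefore,
\begin{equation}\label{eq:weak}
\gamma\EE^\QQ X+J(\QQ)\ge\cH(\QQ|\PP)-\EE^\QQ\log Z^\nu=\cH(\QQ|\QQ^\nu)-\log\EE Z^\nu,
\end{equation}
with equality if $\nu=Y/(2\eta)$.

By \eqref{eq:Pi} and Jensen's inequality, a minimizing sequence for $\EE Z^\nu$ is bounded in $L^2(dt\otimes\PP)$. Mazur's and Fatou's lemmas give a minimizer $\nu^*$. Write $Z=Z^{\nu^*}$ and $\QQ_X=\QQ^{\nu^*}$. For bounded $\nu$, we have $\EE Z^\nu<\infty$, and $a\mapsto Z^{\nu^*+a(\nu-\nu^*)}$ is convex. By monotone convergence of the difference quotients, its derivative at $a=0$ is integrable and has a nonnegative mean. For $\nu=0$, this says that $Z\big(\eta\int(\nu^*)^2dt-\Pi(\nu^*)\big)$ is integrable. Thus, $Z(\log Z+\gamma X)^+$ is integrable. As $X$ has all exponential moments, we obtain $\QQ_X\in\cQ$. For a general bounded $\nu$, it then says that $\EE^{\QQ_X}\int(Y-2\eta\nu^*)(\nu-\nu^*)dt\le0$, which forces $Y=2\eta\nu^*$. Now \eqref{eq:dual} follows from \eqref{eq:weak}.

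Finally, let $\QQ_\lambda=\QQ_{X+\lambda X'}$. By \eqref{eq:dual},
$$
\lambda\EE^{\QQ_\lambda}X'\le V(X+\lambda X')-V(X)\le\lambda\EE^{\QQ_0}X',\qquad
\cH(\QQ_\lambda|\QQ_0)\le\gamma\lambda\big(\EE^{\QQ_0}X'-\EE^{\QQ_\lambda}X'\big).
$$
By \eqref{eq:moment} and \eqref{eq:dual}, the entropies and the second moments of $\QQ_\lambda$ are bounded for $|\lambda|\le1$. Hence, $\QQ_\lambda\to\QQ_0$ in total variation and $\EE^{\QQ_\lambda}X'\to\EE^{\QQ_0}X'$, as $\lambda\to0$.
\end{proof}

\subsection{Listed options}

A \emph{listing} consists of maturities $0=t_0<t_1<\dots<t_n=T$ and, for each $i\ge1$, of the forward $S_{t_i}$ and finitely many calls $(S_{t_i}-K_{ij})^+$ with distinct strikes. All contracts are settled in cash. We collect the payoffs in a vector $\xi\in\RR^N$. A dealer with inventory $q\in\RR^N$ quotes the prices $\EE^{\QQ_{q\cdot\xi}}\xi$.

Let a volatility function $v$ be given, and let the market prices be $p^v:=\EE^{\LL^v}\xi$. We call $\QQ\in\cQ$ \emph{calibrated} if $\EE^\QQ\xi=p^v$. The value of a claim $X$ to a dealer who can take static positions at these prices is
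$$
\bar V(X):=\sup_{q\in\RR^N}\{V(X+q\cdot\xi)-q\cdot p^v\}.
$$

\begin{proposition}\label{prop:inv}
For every $\eta>0$, every listing and every claim $X$, the above supremum is attained at a unique $q$. It is the only inventory for which $\QQ_{X+q\cdot\xi}$ is calibrated, and this measure attains the minimum in
\begin{equation}\label{eq:cal}
\gamma\bar V(X)=\min\{\gamma\EE^\QQ X+J(\QQ):\ \QQ\text{ is calibrated}\}.
\end{equation}
\end{proposition}

\begin{proof}
The vector $(S_{t_1},\dots,S_{t_n})$ has a positive density under both $\PP$ and $\LL^v$. For $q\neq0$, the variable $q\cdot(\xi-p^v)$ is a nonconstant continuous function of this vector, and it is centered under $\LL^v$. Hence, it is negative with positive $\PP$-probability, and it has a negative mean under some measure with a bounded density. By compactness of the unit sphere, finitely many such measures $\QQ_k$ satisfy $\min_kq\cdot(\EE^{\QQ_k}\xi-p^v)\le-c|q|$ for all $q$. By \eqref{eq:dual}, the concave function under the supremum is at most $C-c|q|$, so it has a maximizer. By Proposition \ref{prop:dual}, $q$ is a maximizer if and only if $\QQ_{X+q\cdot\xi}$ is calibrated. Then \eqref{eq:dual} gives \eqref{eq:cal} and shows that the minimizer in \eqref{eq:cal} is unique. Two maximizers $q,q'$ therefore lead to the same measure and the same rate $\nu^*$. The formula for the density shows that $(q-q')\cdot\xi$ is constant, so $q=q'$.
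\end{proof}

\begin{definition}
The maximizer $q^*$ for $X=0$ is the calibrated inventory, and $\QQ^*:=\QQ_{q^*\cdot\xi}$ is the dealer's pricing measure. We write $q^*_{ij}$ for the position in the call $(S_{t_i}-K_{ij})^+$.
\end{definition}

Thus, $q^*$ is the dealer's demand at the prices $p^v$. It is also the inventory that her clients must leave with her in order to move her quotes to $p^v$.

\section{Small impact limit}\label{s:limit}

We denote by $\cW_2$ the quadratic Wasserstein distance on $(C([0,T]),|\cdot|_\infty)$, and we set
$$
I(v):=\int_0^T\!\!\int_\RR\frac{(v-\sigma)^2}{2\sigma}\,\rho^v\,ds\,dt .
$$
From now on, the positive constants $c,C,\kappa_0$ do not depend on $\eta$, on the listing, or on $\QQ$. They depend on the volatility functions only through bounds on these functions, on their reciprocals, and on their derivatives.

\subsection{Lower bound for the dual cost}

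Let $\QQ\in\cQ$ be equivalent to $\PP$. By Girsanov's theorem and martingale representation, there is a $\QQ$-Brownian motion $B$ such that
$$
dS_t=\sigma(t,S_t)(\theta_t\,dt+dB_t),\qquad dM_t=\beta_t\,dB_t,\qquad\cH(\QQ|\PP)=\tfrac12\|\theta-\alpha\|^2,
$$
where $\|\cdot\|$ is the norm of $L^2(dt\otimes\QQ)$. Coefficients without arguments are evaluated at $(t,S_t)$.

Let $w$ be a volatility function, and let $u$ be a smooth function with
\begin{equation}\label{eq:u}
u_{ss}=\frac1w-\frac1\sigma,\qquad u(0,0)=u_s(0,0)=0 .
\end{equation}
We associate with it the option book
\begin{equation}\label{eq:book}
G^u:=u(T,S_T)+\int_0^Tg(t,S_t)\,dt,\qquad g:=\frac{w-\sigma}{2}-u_t .
\end{equation}
For any volatility function $v$, It\^o's formula gives
\begin{equation}\label{eq:bookprice}
\EE^{\LL^v}G^u=\int_0^T\!\!\int_\RR\Big[\frac{v^2}2\Big(\frac1w-\frac1\sigma\Big)+\frac{w-\sigma}2\Big]\rho^v\,ds\,dt
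=\int_0^T\!\!\int_\RR\frac{(v-w)^2}{2w}\rho^v\,ds\,dt-I(v).
\end{equation}
The deviation of $\QQ$ from the model $\LL^w$ is measured by
$$
D:=Y_0^2+\|\beta-w(\cdot,M)\|^2+\kappa^{-1}\|\theta-\kappa Y\|^2 .
$$
In the next lemma, the constants also depend on bounds for $u(\cdot,0)$, $u_s(\cdot,0)$ and their derivatives.

\begin{lemma}\label{lem:coercive}
For $\kappa\ge\kappa_0$ and every $\QQ\in\cQ$ equivalent to $\PP$,
\begin{align}
\sup_t\EE^\QQ S_t^2+\|\beta\|^2+\kappa\|Y\|^2+\kappa^{-1}\|\theta\|^2&\le C(1+D),\label{eq:apriori}\\
J(\QQ)+\kappa\,\EE^\QQ G^u&\ge c\kappa D-C,\label{eq:coercive}\\
\cW_2^2(\QQ,\LL^w)&\le C\big(D+\kappa^{-1}\log\kappa\big).\label{eq:W}
\end{align}
\end{lemma}

\begin{proof}
All expectations are under $\QQ$. Since $|S|_\infty$ and $|M|_\infty$ are square integrable and $\|\beta\|<\infty$, the stochastic integrals below are martingales. We have
\begin{equation}\label{eq:Y}
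dY_t=-\kappa\sigma Y_t\,dt-\sigma(\theta_t-\kappa Y_t)\,dt+(\beta_t-\sigma)\,dB_t .
\end{equation}
It\^o's formula for $Y^2$ and the inequality $2|Y(\theta-\kappa Y)|\le\kappa Y^2+\kappa^{-1}(\theta-\kappa Y)^2$ give
$$
\sup_t\EE Y_t^2+\kappa\|Y\|^2\le C\big(Y_0^2+\kappa^{-1}\|\theta-\kappa Y\|^2+\|\beta-\sigma\|^2\big).
$$
As $w$ and $\sigma$ are bounded, $M_0=Y_0$ and $S=M-Y$, this implies \eqref{eq:apriori}.

\smallskip
To prove \eqref{eq:coercive}, let $\Phi(t,s)=\int_0^s(s-x)/\sigma(t,x)\,dx$ and $\Psi=u+\Phi$, so that $\Phi_{ss}=1/\sigma$ and $\Psi_{ss}=1/w$. Consider
$$
F(t,s,m):=\Psi(t,m)-\Phi(t,s)-\Phi_s(t,s)(m-s).
$$
Then $F(T,S_T,M_T)=u(T,S_T)$, and $F(0,0,M_0)=\Psi(0,M_0)\ge cY_0^2$. Moreover,
$$
F_s=-\frac{m-s}{\sigma},\qquad F_{ss}=\frac1\sigma+\frac{(m-s)\sigma_s}{\sigma^2},\qquad F_{sm}=-\frac1\sigma,\qquad F_{mm}=\frac1{w(t,m)} .
$$
Hence, the drift of $F(t,S_t,M_t)$ is
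$$
-\theta_tY_t+\frac{(\beta_t-w(t,M_t))^2}{2w(t,M_t)}+A^1(t,M_t)-A^2(t,S_t)-A^2_s(t,S_t)Y_t,
$$
where $A^1=\Psi_t-w/2$ and $A^2=\Phi_t-\sigma/2$. Note that $A^1-A^2=-g$ and that $A^1_{ss}$ is bounded. By Taylor's formula, the last three terms add up to $-g-g_sY_t+O(Y_t^2)$. Taking expectations, we obtain
$$
\EE G^u+\EE\int_0^T\theta Y\,dt\ge c\big(Y_0^2+\|\beta-w(\cdot,M)\|^2\big)-\EE\int_0^Tg_sY\,dt-C\|Y\|^2 .
$$
On the other hand, $J(\QQ)\ge\frac12\|\theta-\kappa Y\|^2+\kappa\EE\int\theta Y\,dt-\EE\int\alpha\theta\,dt$. Thus,
\begin{align*}
J(\QQ)+\kappa\EE G^u\ge{}&\tfrac12\|\theta-\kappa Y\|^2+c\kappa\big(Y_0^2+\|\beta-w(\cdot,M)\|^2\big)\\
&+\EE\int_0^Tg_s(\theta-\kappa Y)\,dt-\EE\int_0^T(g_s+\alpha)\theta\,dt-C\kappa\|Y\|^2 .
\end{align*}
We estimate the second line. Since $|g_s|\le C(1+|s|)$, its first term is at least $-\frac14\|\theta-\kappa Y\|^2-C(1+D)$. For the second term, let $A(t,s)=\int_0^s((g_s+\alpha)/\sigma)(t,x)\,dx$. The drift of $A(t,S_t)$ is $(g_s+\alpha)\theta+A_t+\frac12\sigma^2A_{ss}$, and $|A|+|A_t|+|A_{ss}|\le C(1+s^2)$. Hence, the second term is at least $-C(1+D)$, and so is the third. We conclude that $J(\QQ)+\kappa\EE G^u\ge c\kappa D-C(1+D)$, which gives \eqref{eq:coercive} for large $\kappa$.

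\smallskip
Finally, let $d\bar S=w(t,\bar S)dB$, $\bar S_0=0$. Doob's and Gronwall's inequalities give $\EE|M-\bar S|_\infty^2\le CD$. It remains to bound $|Y|_\infty$. Put $e_{r,t}=\exp(-\kappa\int_r^t\sigma\,dr')$ and $N=\int_0^\cdot(\beta-\sigma)dB$. Solving \eqref{eq:Y} and integrating by parts, we find
$$
Y_t=e_{0,t}Y_0-\int_0^te_{r,t}\,\sigma(\theta_r-\kappa Y_r)\,dr+e_{0,t}N_t+\int_0^t\kappa\sigma\,e_{r,t}(N_t-N_r)\,dr .
$$
The suprema of the first two terms have second moments at most $CD$. Split $N=N^1+N^2$, with $N^1=\int_0^\cdot(\beta-w(\cdot,M))dB$. The contribution of $N^1$ is at most $2|N^1|_\infty$, whose second moment is at most $CD$. Let $\omega$ be the modulus of continuity of $N^2$ at step $1/\kappa$. Then $|N^2_t-N^2_r|\le(1+\kappa(t-r))\omega$, so that the contribution of $N^2$ is at most $C\omega$. The integrand of $N^2$ is bounded. Sub-Gaussian tail bounds on $\lceil\kappa T\rceil$ intervals therefore give $\EE\omega^2\le C\kappa^{-1}\log\kappa$, and \eqref{eq:W} follows.
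\end{proof}

Next, we approximate $G^u$ by listed options.

\begin{definition}
A listing has mesh $h\in(0,1)$ if $t_i-t_{i-1}\le h$ for all $i$ and if, for each maturity, every subinterval of $[-\log(1/h),\log(1/h)]$ of length $\sqrt h$ contains a listed strike.
\end{definition}

\begin{lemma}\label{lem:lower}
There is $h_0>0$ such that, for $\kappa\ge\kappa_0$, for every listing of mesh $h\le h_0$, and for every calibrated $\QQ$ equivalent to $\PP$,
$$
\kappa^{-1}J(\QQ)\ge I(v)+c\,\cW_2^2(\QQ,\LL^v)-C\big(\sqrt h+\kappa^{-1}\log\kappa\big).
$$
\end{lemma}

\begin{proof}
Let $\ell=\log(1/h)$. Choose a cutoff $\chi:\RR\to[0,1]$ that equals one on $[-\ell+2,\ell-2]$, vanishes outside $[-\ell+1,\ell-1]$, and has derivatives bounded independently of $h$. We apply Lemma \ref{lem:coercive} with $w=\sigma+\chi(v-\sigma)$ and $u(t,0)=u_s(t,0)=0$. The Gaussian tails of $\rho^v$ give $\iint(v-w)^2\rho^v\le Ch$. By \eqref{eq:bookprice} and the usual stability estimate for stochastic differential equations,
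\begin{equation}\label{eq:cut}
\EE^{\LL^v}G^u\le-I(v)+Ch,\qquad\cW_2^2(\LL^w,\LL^v)\le Ch .
\end{equation}
Let $\bar G=u(T,S_T)+\sum_i\int_{t_{i-1}}^{t_i}g(t,S_{t_i})dt$. The functions $u(T,\cdot)$ and $g(t,\cdot)$ have bounded second derivatives, which vanish outside $[-\ell+1,\ell-1]$. Linear interpolation between the listed strikes shows that $\bar G$ is uniformly within $Ch$ of a portfolio of cash and listed contracts. Hence, $|\EE^\QQ\bar G-\EE^{\LL^v}\bar G|\le Ch$.

We claim that
\begin{equation}\label{eq:incr}
\sum_i\int_{t_{i-1}}^{t_i}\EE^\QQ(S_{t_i}-S_t)^2\,dt\le Ch(1+D).
\end{equation}
The dynamics of $S$ bound the left-hand side by $C(h+h^2\|\theta\|^2)$. By \eqref{eq:apriori}, this suffices if $h\le1/\kappa$. If $h>1/\kappa$, we use $S=M-Y$. The increments of $M$ contribute at most $Ch\|\beta\|^2$. For $t\in[t_{i-1},t_i]$,
$$
\EE^\QQ Y_{t_i}^2\le\EE^\QQ Y_t^2+\EE^\QQ\int_{t_{i-1}}^{t_i}\big(2\sigma|\theta Y|+(\beta-\sigma)^2\big)dr .
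$$
Thus, the increments of $Y$ contribute at most $C\|Y\|^2+Ch(\|\theta\|\,\|Y\|+1+\|\beta\|^2)$, and \eqref{eq:incr} again follows from \eqref{eq:apriori}.

Since $|g_s|\le C(1+|s|)$, the estimates \eqref{eq:apriori} and \eqref{eq:incr} give $|\EE^\QQ(G^u-\bar G)|\le C\sqrt h(1+D)$. In the same way, $|\EE^{\LL^v}(G^u-\bar G)|\le C\sqrt h$. Together with \eqref{eq:coercive} and \eqref{eq:cut}, this yields
$$
\kappa^{-1}J(\QQ)\ge I(v)+cD-C\kappa^{-1}-C\sqrt h(1+D).
$$
For small $h$, the term $C\sqrt hD$ is absorbed by $cD$. We conclude by \eqref{eq:W} and \eqref{eq:cut}.
\end{proof}

\subsection{Measures with prescribed marginals}

The matching upper bound is the main technical step. It is proved in Appendix A. We write $d_0:=|v(0,0)-\sigma(0,0)|$.

\begin{lemma}\label{lem:upper}
Let $v$ be a volatility function, $\kappa\ge\kappa_0$ and $0<\tau\le1/\kappa$. There is $\QQ\in\cQ$ under which $S_t$ has density $\rho^v(t,\cdot)$ for every $t\in[\tau,T]$, such that $\sup_{t\le\tau}\EE^\QQ S_t^2\le C\tau$ and
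$$
J(\QQ)\le\kappa I(v)+C\big(1+d_0^2\log(T/\tau)\big).
$$
\end{lemma}

\begin{remark}
Under this measure, the price has volatility $\sigma$ and a drift of order $\sqrt\kappa$ that is forgotten over times of order $1/\kappa$. The drift creates momentum where $v>\sigma$ and mean reversion where $v<\sigma$. Its time scale is the one on which the dealer can adjust her hedge, so that she exploits it only in part. Over longer periods, the price diffuses with volatility $v$.
\end{remark}

\subsection{Limits of the prices and of the inventory}

For $\eta\in(0,1/2]$ and a listing of mesh $h$, we define
$$
\delta:=\sqrt\eta\,\log(1/\eta)+\sqrt h+d_0^2\sqrt\eta\,\log(T/t_1).
$$

\begin{theorem}\label{thm:main}
Let Assumption \ref{ass:P} hold, and let $v$ be a volatility function. There are $\delta_0,c,C>0$, depending only on $(T,\gamma,\sigma,\alpha,v)$, such that the following statements hold whenever $\delta\le\delta_0$.
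\begin{itemize}
\item[(i)] The value of the listed market to the dealer satisfies $\big|\sqrt{2\eta\gamma}\,\bar V(0)-I(v)\big|\le C\delta$.
\item[(ii)] The pricing measure satisfies $\cW_2(\QQ^*,\LL^v)\le C\sqrt\delta$. If $v\not\equiv\sigma$, then also $\cW_2(\QQ^*,\LL^v)\ge c\,\eta^{1/4}$.
\item[(iii)] For every claim $X$ that is $1$-Lipschitz in $|\cdot|_\infty$ and every $\lambda\neq0$, the indifference price per unit satisfies
$$
\left|\frac{\bar V(\lambda X)-\bar V(0)}{\lambda}-\EE^{\LL^v}X\right|\le C\big(\sqrt\delta+|\lambda|\sqrt\eta\big).
$$
\item[(iv)] For every smooth $\varphi$ with compact support in $(0,T]\times\RR$, there is $C_\varphi$, independent of $\eta$ and of the listing, such that
$$
\left|\sqrt{2\eta\gamma}\sum_{i,j}q^*_{ij}\,\varphi(t_i,K_{ij})-\int_0^T\!\!\int_\RR\Big[\Big(\frac1v-\frac1\sigma\Big)\varphi_t+\frac{v-\sigma}2\,\varphi_{KK}\Big]dK\,dt\right|\le C_\varphi\sqrt\delta .
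$$
\end{itemize}
\end{theorem}

\begin{proof}
The measure of Lemma \ref{lem:upper} with $\tau=\min(t_1,1/\kappa)$ is calibrated, and its cost is at most $\kappa(I(v)+C\delta)$. By \eqref{eq:cal} and Lemma \ref{lem:lower},
$$
I(v)+c\,\cW_2^2(\QQ^*,\LL^v)-C\delta\le\kappa^{-1}J(\QQ^*)=\eps\bar V(0)\le I(v)+C\delta .
$$
This proves (i) and the upper bound in (ii).

\smallskip
For (iii), let $\QQ_\lambda$ be the minimizer in \eqref{eq:cal} for the claim $\lambda X$, and put $W_\lambda=\cW_2(\QQ_\lambda,\LL^v)$. Note that $\QQ_0=\QQ^*$. The minimality of $\QQ_\lambda$ and of $\QQ_0$ gives
\begin{equation}\label{eq:sandwich}
\lambda\EE^{\QQ_\lambda}X\le\bar V(\lambda X)-\bar V(0)\le\lambda\EE^{\QQ_0}X,
\end{equation}
as well as $J(\QQ_\lambda)\le J(\QQ_0)+\gamma|\lambda|(W_\lambda+W_0)$. By Lemma \ref{lem:lower}, $cW_\lambda^2\le C\delta+\eps|\lambda|(W_\lambda+W_0)$. Hence, $W_\lambda\le C(\sqrt\delta+\eps|\lambda|)$, and (iii) follows from \eqref{eq:sandwich}.

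\smallskip
For (iv), we perturb the call prices by $a\varphi$. Write $\rho=\rho^v$, and define
$$
\rho_a:=\rho+a\varphi_{KK},\qquad v_a^2:=\frac{v^2\rho+2a\varphi_t}{\rho_a}.
$$
The density $\rho$ is bounded away from zero on the support of $\varphi$. Hence, for $|a|\le a_0$ with a small $a_0>0$, the $v_a$ are volatility functions with uniform bounds, and they coincide with $v$ outside this support. We have $\pa_t\rho_a=\frac12\pa_{KK}(v_a^2\rho_a)$, and $\rho_a=\rho$ for small $t$. By uniqueness for the forward equation, $\rho_a=\rho^{v_a}$. Thus, $p^{v_a}-p^v$ has the entries $a\varphi(t_i,K_{ij})$ for the calls and zero for the forwards.

We now insert the measure of Lemma \ref{lem:upper} for $v_a$ into \eqref{eq:dual}, with $X=q^*\cdot\xi$. Using (i), we obtain
\begin{equation}\label{eq:subgrad}
I(v)-C\delta\le\eps\big(V(q^*\cdot\xi)-q^*\cdot p^v\big)\le a\,\eps\sum_{i,j}q^*_{ij}\varphi(t_i,K_{ij})+I(v_a)+C_\varphi\delta .
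\end{equation}
On the other hand,
$$
I(v_a)=\int_0^T\!\!\int_\RR\Big[\frac{v^2\rho+2a\varphi_t}{2\sigma}-\sqrt{(v^2\rho+2a\varphi_t)(\rho+a\varphi_{KK})}+\frac\sigma2(\rho+a\varphi_{KK})\Big]dK\,dt .
$$
Expanding in $a$, we find $I(v_a)=I(v)-a\Lambda+O(a^2)$, where $\Lambda$ is the double integral in (iv). The choices $a=\pm a_0\sqrt\delta$ in \eqref{eq:subgrad} complete the proof of (iv).

\smallskip
It remains to prove the lower bound in (ii). Choose a smooth compactly supported $f$ for which $b_v:=(\iint f^2v^2\rho)^{1/2}$ and $b_\sigma:=(\iint f^2\sigma^2\rho)^{1/2}$ differ. Given $A>0$, let $n'=\lceil A\kappa\rceil$, $r_k=kT/n'$, and
$$
R:=\Big(\sum_{k<n'}f(r_k,S_{r_k})^2(S_{r_{k+1}}-S_{r_k})^2\Big)^{1/2}.
$$
As $\delta\to0$, the $L^2(\LL^v)$ norm of $R$ tends to $b_v$. Under $\QQ^*$, the martingale parts of the increments give a norm that tends to $b_\sigma$, because $\cW_2(\QQ^*,\LL^v)\to0$. The drift changes this norm by at most $C\|\theta\|/\sqrt{n'}\le C/\sqrt A$, because $J(\QQ^*)\le C\kappa$. Finally, we compare the two norms on an optimal coupling. Changing the increments costs at most $C\sqrt{n'}\,\cW_2(\QQ^*,\LL^v)$. Changing the weights costs $o(1)$, since $f$ is bounded and Lipschitz and the sum of squared increments is bounded in $L^2(\LL^v)$. Hence,
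$$
|b_v-b_\sigma|\le C/\sqrt A+C\sqrt{n'}\,\cW_2(\QQ^*,\LL^v)+o(1).
$$
We fix a large $A$ and decrease $\delta_0$.
\end{proof}

Integration by parts in (iv) gives \eqref{eq:intro}, together with the density $1/v-1/\sigma$ at maturity $T$. The three limits depend on the primitives in different ways.
\begin{enumerate}
\item[i)] The limiting prices of Asian, lookback, forward-start and other Lipschitz claims depend only on the vanilla surface. This remains true for orders of any size $o(\eta^{-1/2})$.
\item[ii)] The limiting inventory depends on the surface and on $\sigma$, but not on the drift. Liquidity and risk aversion enter only through the factor $\sqrt{2\eta\gamma}$. For example, if $v>\sigma$ are constants, the dealer is short $(1/\sigma-1/v)/\sqrt{2\eta\gamma}$ calls of maturity $T$ per unit of strike.
\item[iii)] The quantity $I(v)/\sqrt{2\eta\gamma}$ is, to leading order, the certainty equivalent that can be earned from the gap between implied and physical volatility.
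\end{enumerate}

\begin{remark}
Suppose that $h\le\eta$ and that either $d_0=0$ or $t_1\ge\eta^2$. Then $\delta\le C\sqrt\eta\log(1/\eta)$. For $v\not\equiv\sigma$, the two bounds in (ii) then differ only by the factor $\sqrt{\log(1/\eta)}$, so that the exponent $1/4$ is sharp.
\end{remark}

\section{Price impact on the volatility surface}\label{s:forward}

We now prescribe the book and determine the quotes. Consider
$$
G=f(S_T)+\int_0^Tg(t,S_t)\,dt .
$$
Up to cash and forwards, it contains $f''(K)\,dK$ calls of maturity $T$ and $g_{ss}(t,K)\,dt\,dK$ calls of maturity $t$.

\begin{ass}\label{ass:book}
The function $\sigma$ does not depend on time. The functions $f$ and $g$ are smooth, $f'$ and $g_s$ belong to $C_b^\infty$, and $\inf_s\big(1/\sigma(s)+f''(s)\big)>0$.
\end{ass}

There is no restriction on the sign or size of the positions with maturity $t<T$. The following lemma is proved in Appendix B.

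\begin{lemma}\label{lem:pde}
Under Assumption \ref{ass:book}, there is a unique volatility function $v$ with
\begin{equation}\label{eq:pde}
\pa_t\frac1v-\frac12\pa_{ss}(v-\sigma)+g_{ss}=0,\qquad\frac1{v(T,\cdot)}=\frac1\sigma+f'' .
\end{equation}
The bounds on $v$, $1/v$ and their derivatives depend only on $T$ and on the corresponding bounds for the data.
\end{lemma}

The dealer neutralizes her initial delta with forwards. To this end, we set
$$
\Delta:=f'(0)+\int_0^T\Big(g_s-\frac12\pa_s(v-\sigma)\Big)(t,0)\,dt .
$$

\begin{theorem}\label{thm:forward}
Let Assumptions \ref{ass:P} and \ref{ass:book} hold, and let $v$ solve \eqref{eq:pde}. If the dealer holds $X=(G-\Delta S_T)/\sqrt{2\eta\gamma}$, then, for all sufficiently small $\eta$,
$$
\cW_2(\QQ_X,\LL^v)\le C\eta^{1/4}\sqrt{\log(1/\eta)} .
$$
\end{theorem}

\begin{proof}
Define
$$
u(t,s):=f(s)+\int_t^T\Big(g-\frac{v-\sigma}2\Big)(r,s)\,dr-\Delta s-u_0,
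$$
where the constant $u_0$ makes $u(0,0)=0$. By \eqref{eq:pde} and the choice of $\Delta$, the function $u$ satisfies \eqref{eq:u} with $w=v$, and $G^u=G-\Delta S_T-u_0$. By Proposition \ref{prop:dual}, $\QQ_X$ minimizes $J(\QQ)+\kappa\EE^\QQ G^u$. Let $\QQ$ be the measure of Lemma \ref{lem:upper} with $\tau=1/\kappa$. Its marginals differ from those of $\LL^v$ only on $[0,\tau)$. Hence, \eqref{eq:bookprice} gives $\EE^\QQ G^u\le-I(v)+C/\kappa$, and the minimum is at most $C\log\kappa$. By \eqref{eq:coercive}, $D\le C\kappa^{-1}\log\kappa$ for the measure $\QQ_X$. We conclude by \eqref{eq:W}.
\end{proof}

Finally, we compute the impact of a further trade. Let $H$ and $\tilde H$ be payoff functions with derivatives in $C_b^\infty$. Let $\Gamma(t,s)$ and $\tilde\Gamma(t,s)$ be the gammas of $H(S_T)$ and $\tilde H(S_T)$ in the model $\LL^v$. Denote by $P_\lambda$ the marginal price of $\tilde H(S_T)$ after the dealer of Theorem \ref{thm:forward} has bought $\lambda$ units of $H(S_T)$ and has readjusted her forward position as in that theorem.

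\begin{cor}\label{cor:impact}
Under the assumptions of Theorem \ref{thm:forward}, for sufficiently small $\eta$ and $|\lambda|\sqrt\eta$,
$$
P_\lambda-P_0=-\lambda\sqrt{2\eta\gamma}\;\EE^{\LL^v}\int_0^T\big(v^3\,\Gamma\tilde\Gamma\big)(t,S_t)\,dt+O\Big(\lambda^2\eta+\eta^{1/4}\sqrt{\log(1/\eta)}\Big).
$$
\end{cor}

\begin{proof}
Put $a=\lambda\eps\neq0$, and let $v_a$ solve \eqref{eq:pde} with $f+aH$ in place of $f$. For small $|a|$, the bounds of Lemma \ref{lem:pde}, and thus the constants of Theorem \ref{thm:forward}, are uniform in $a$. The function $\Gamma_a:=(1/v_a-1/v)/a$ satisfies $v_a-v=-avv_a\Gamma_a$, and hence
$$
\pa_t\Gamma_a+\tfrac12\pa_{ss}(vv_a\Gamma_a)=0,\qquad\Gamma_a(T,\cdot)=H''.
$$
Therefore, $\Gamma_a$ and its derivatives are bounded uniformly in $a$, and $v_a-v=O(a)$ together with its derivatives. The function $\Gamma$ solves the same linear problem with $v^2$ in place of $vv_a$, so $\Gamma_a=\Gamma+O(a)$ uniformly. By It\^o's formula and $\cW_2(\LL^{v_a},\LL^v)=O(a)$,
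$$
\big(\EE^{\LL^{v_a}}-\EE^{\LL^v}\big)\tilde H(S_T)=\frac12\EE^{\LL^{v_a}}\!\int_0^T(v_a^2-v^2)\tilde\Gamma\,dt=-a\,\EE^{\LL^v}\!\int_0^Tv^3\Gamma\tilde\Gamma\,dt+O(a^2).
$$
It remains to apply Theorem \ref{thm:forward} to both books.
\end{proof}

For an empty book, constant $\sigma$ and $\tilde H=H$, the coefficient is the one in \eqref{eq:EN}. The ranges of validity are different: \cite{EN} treats a fixed $\lambda$, whereas the above error is negligible for $\eta^{-1/4}\sqrt{\log(1/\eta)}\ll|\lambda|\ll\eta^{-1/2}$. For a general book, the physical dynamics and the inventory enter the coefficient only through the quoted surface $v$.

\section{Appendix A}

{\bf Proof of Lemma \ref{lem:upper}.} The construction combines the classical drift that realizes a given flow of marginals (see \cite{CL}) with a fast factor, in the spirit of Langevin dynamics. Its cost is estimated by the corrector method of \cite{PSV}. We write $\rho=\rho^v$ and assume that $1/\kappa<T$. Let $\phi$ be the standard normal density, and let $\|\cdot\|_2$ denote the $L^2$ norm of a random variable.

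\smallskip
\emph{Step 1: estimates on the density.} For all $j\ge1$ and $k\ge1$,
\begin{equation}\label{eq:score}
\Big(\int_\RR\big|\pa_s^j\rho/\rho\big|^k\rho\,ds\Big)^{1/k}\le C_{j,k}\,t^{-j/2},\qquad0<t\le T.
\end{equation}
Indeed, under $\LL^v$, the variable $\Xi=S_t/\sqrt t$ is the value at time one of the diffusion with coefficient $(r,x)\mapsto v(tr,\sqrt t\,x)$. This coefficient is bounded below and has bounded spatial derivatives, uniformly in $t$. Malliavin's integration by parts formula \cite[Proposition 2.1.4 and Section 2.2]{Nualart} gives $\EE f^{(j)}(\Xi)=\EE[f(\Xi)H_j]$ for test functions $f$, with weights $H_j$ that are bounded in every $L^k$, uniformly in $t$. Hence, $t^{j/2}(\pa_s^j\rho/\rho)(t,S_t)=(-1)^j\EE[H_j|\Xi]$, which proves \eqref{eq:score}.

Let $\cO_j$ be the set of finite sums of functions of the form
$$
a(t,s)\,z^k\prod_i\frac{\pa_s^{j_i}\rho}{\rho},\qquad a\in C_b^\infty,\quad k\ge0,\quad\sum_ij_i\le j .
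$$
By \eqref{eq:score}, an element of $\cO_j$ has norm at most $Ct^{-j/2}$ in $L^2(\rho(t,s)\phi(z)\,ds\,dz)$. The derivative $\pa_s$ maps $\cO_j$ into $\cO_{j+1}$. By the forward equation $\pa_t\rho=\frac12\pa_{ss}(v^2\rho)$, the derivative $\pa_t$ maps $\cO_j$ into $\cO_{j+2}$. Both derivatives preserve $\cO_0$.

\smallskip
\emph{Step 2: construction.} Define the functions
$$
m:=\frac{v-\sigma}{\sqrt{2\sigma}},\qquad\psi:=\sigma m+\sigma\sqrt{2\sigma},\qquad e:=\frac{\pa_s(\psi\rho)}{\rho},\qquad b:=\frac{\pa_s\big((\sigma^2-v^2)\rho\big)}{2\rho}.
$$
Then $b,e\in\cO_1$ and $I(v)=\iint m^2\rho$. Since $m\psi=(v^2-\sigma^2)/2$, we have
\begin{equation}\label{eq:be}
b+me+m_s\psi=0 .
\end{equation}
On $[\tau,T]$, consider the system, driven by a single Brownian motion,
\begin{equation}\label{eq:lift}
dS=\big(b+\sqrt\kappa\,\sigma mZ\big)dt+\sigma\,dB,\qquad dZ=\big(-\kappa\sigma Z+\sqrt\kappa\,e\big)dt+\sqrt{2\kappa\sigma}\,dB .
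\end{equation}
Its space-time generator is $\cL=\kappa\sigma\cN+\sqrt\kappa\,\cL_1+\cL_0$, where
$$
\cN=\pa_{zz}-z\pa_z,\qquad\cL_1=\sigma mz\,\pa_s+e\,\pa_z+\sigma\sqrt{2\sigma}\,\pa_{sz},\qquad\cL_0=\pa_t+b\,\pa_s+\tfrac12\sigma^2\pa_{ss}.
$$
The product $\rho(t,s)\phi(z)$ solves the Fokker--Planck equation of \eqref{eq:lift} exactly. Indeed, for a test function $f(s,z)$, we have $\int\cN f\,\phi\,dz=0$, and integration by parts gives
\begin{gather*}
\iint\cL_1f\,\rho\phi=\iint z(\psi f_s+ef)\rho\phi=\iint z\,\pa_s(\psi\rho f)\,\phi=0,\\
\iint\cL_0f\,\rho\phi=\iint\tfrac12v^2f_{ss}\,\rho\phi=\frac d{dt}\iint f\rho\phi .
\end{gather*}
We use the superposition principle \cite[Theorem 2.5]{Trevisan}. It states that a weakly continuous flow of probability measures that solves a Fokker--Planck equation, with Borel coefficients integrable against the flow in space and time, is the flow of marginals of a solution to the associated martingale problem. The integrability holds by Step 1. We obtain a weak solution of \eqref{eq:lift} such that, for every $t\in[\tau,T]$, the variables $S_t$ and $Z_t$ are independent, with densities $\rho(t,\cdot)$ and $\phi$.

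We extend $S$ to $[0,\tau]$ by the $\PP$-bridge from $0$ to $S_\tau$, drawn conditionally independently of $(S,Z)|_{[\tau,T]}$ given $S_\tau$. Let $\QQ$ be the law of $S$. We write $\EE_t$ for the conditional expectation given the past of $S$ and $Z$, and put $\hat Y_t=\EE_t[S_T]-S_t$. By Jensen's inequality, $\EE^\QQ Y_t^2\le\EE\hat Y_t^2$.

\smallskip
\emph{Step 3: entropy.} The two-sided Gaussian bounds of \cite{Aronson} show that the logarithm of the ratio between $\rho(\tau,s)$ and the $\PP$-density of $S_\tau$ is at most $C(1+s^2/\tau)$. Hence, the relative entropy of $\QQ$ on $\cF_\tau$ is at most $C$. Since $S_t^2/\tau$ has a uniformly bounded exponential moment under $\PP$ for $t\le\tau$, the entropy inequality gives $\sup_{t\le\tau}\EE S_t^2\le C\tau$.

On $[\tau,T]$, we have $dS=\sigma(\theta\,dt+dB)$, with $\theta=b/\sigma+\sqrt\kappa\,mZ$. Girsanov's theorem, applied to stopped drifts, and the lower semicontinuity of entropy yield $\cH(\QQ|\PP)\le C+\frac12\EE\int_\tau^T(\theta-\alpha)^2dt$. By independence,
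$$
\EE(\theta_t-\alpha)^2=\kappa\,\EE m^2+\EE(b/\sigma-\alpha)^2 .
$$
As $|v^2-\sigma^2|\le C(d_0+t+|s|)$, the estimate \eqref{eq:score} and H\"older's inequality give $\|b(t,S_t)\|_2\le C(1+d_0t^{-1/2})$. Therefore,
\begin{equation}\label{eq:entropy}
\cH(\QQ|\PP)\le\frac\kappa2I(v)+C\big(1+d_0^2\log(T/\tau)\big).
\end{equation}
It remains to prove that
\begin{equation}\label{eq:goal}
\kappa^2\int_0^T\EE\hat Y_t^2\,dt\le\kappa I(v)+C .
\end{equation}

\smallskip
\emph{Step 4: correctors.} Recall that $\cN$ has the eigenfunctions $z$, $z^2-1$ and $z^3-3z$, with eigenvalues $-1$, $-2$ and $-3$. Put $F_1=mz$ and $F_2=\frac12mm_s(z^2-1)$. Then $\sigma\cN F_1+\cL_1s=0$. By \eqref{eq:be},
$$
\cL_0s+\cL_1F_1=b+\sigma mm_sz^2+me+\sigma\sqrt{2\sigma}\,m_s=\sigma mm_s(z^2-1)=-\sigma\cN F_2 .
$$
The function $\cL_0F_1+\cL_1F_2$ belongs to $\cO_1$, and it is an odd polynomial in $z$ of degree at most three. Hence, there is $F_3\in\cO_1$ with $\sigma\cN F_3+\cL_1F_2+\cL_0F_1=0$. To match the terminal value, we put $\cE=\exp(-\kappa\sigma(t,s)(T-t))$ and define
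$$
F:=s+\kappa^{-1/2}(1-\cE)F_1+\kappa^{-1}\zeta,\qquad\zeta:=F_2+\kappa^{-1/2}F_3 .
$$
The three corrector equations give
$$
r:=\kappa\cL F=\cL_1F_3+\cL_0F_2+\kappa^{-1/2}\cL_0F_3-\sqrt\kappa\,\cL(\cE F_1).
$$
Here $\cL_1F_3+\cL_0F_2\in\cO_2$ and $\cL_0F_3\in\cO_3$. In the last term, the leading orders cancel:
$$
(\kappa\sigma\cN+\pa_t)(\cE F_1)=\cE\big(\pa_tF_1-\kappa(T-t)\sigma_tF_1\big).
$$
The functions $\cE$, $\cE_s$, $\cE_{ss}$ and $\kappa(T-t)\cE$ are bounded by $Ce^{-c\kappa(T-t)}$. Thus, $\cL(\cE F_1)$ has norm at most $C\sqrt\kappa\,t^{-1/2}e^{-c\kappa(T-t)}$. Evaluating all functions at $(t,S_t,Z_t)$, we obtain
\begin{equation}\label{eq:r}
\|r_t\|_2\le C\big(t^{-1}+\kappa e^{-c\kappa(T-t)}\big),\qquad\|\zeta_t\|_2\le C,\qquad t\in[1/\kappa,T].
\end{equation}
By Step 1, $F_s$ and $F_z$ are square integrable along the process on $[1/\kappa,T]$. Since $F=s+\kappa^{-1}\zeta$ at time $T$, It\^o's formula gives, on this interval,
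\begin{equation}\label{eq:Yhat}
\kappa\hat Y_t=A_t+\zeta_t+\EE_t\Big[\int_t^Tr_{t'}\,dt'-\zeta_T\Big],\qquad A_t:=\sqrt\kappa\,(1-\cE)\,mZ_t .
\end{equation}

\smallskip
\emph{Step 5: proof of \eqref{eq:goal}.} We have $\EE A_t^2\le\kappa\,\EE m^2$. By \eqref{eq:r}, $\|\kappa\hat Y_t-A_t\|_2\le C(1+\log(T/t))$, which is square integrable in $t$. In particular, $\|\hat Y_{1/\kappa}\|_2\le C\kappa^{-1/2}$. For $t\le1/\kappa$, it follows that
$$
\|\hat Y_t\|_2\le\|\hat Y_{1/\kappa}\|_2+\|S_{1/\kappa}\|_2+\|S_t\|_2\le C\kappa^{-1/2}.
$$
Hence, the interval $[0,1/\kappa]$ contributes at most $C$ to \eqref{eq:goal}.

It remains to bound the cross terms in the square of \eqref{eq:Yhat}. By independence and parity, $\EE[A_tF_2]=0$, so that $|\EE[A_t\zeta_t]|\le Ct^{-1/2}$, which is integrable. For the other cross term, put $K_t=\int_{1/\kappa}^tA_{t'}\,dt'$. We claim that $\|K_t\|_2\le C\sqrt t$. Indeed,
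$$
A=\theta-b/\sigma-\sqrt\kappa\,\cE mZ .
$$
The integral of the second term has norm at most $C\sqrt t$, because $b\in\cO_1$. The integral of the third has norm at most $C\sqrt\kappa\min(t,1/\kappa)\le C\sqrt t$. For the first term, let $\Theta(t,s)=\int_0^sdx/\sigma(t,x)$. Then
$$
\theta\,dt=d\Theta(t,S_t)-dB-\big(\Theta_t-\tfrac12\sigma_s\big)dt,\qquad|\Theta|+|\Theta_t|\le C|s| .
$$
The claim follows from $\|S_t\|_2\le C\sqrt t$. Since $A$ is adapted, Fubini's theorem and \eqref{eq:r} now give
$$
\left|\int_{1/\kappa}^T\EE\Big[A_t\,\EE_t\Big[\int_t^Tr_{t'}dt'-\zeta_T\Big]\Big]dt\right|
=\left|\int_{1/\kappa}^T\EE[K_tr_t]\,dt-\EE[K_T\zeta_T]\right|\le C .
$$
This proves \eqref{eq:goal}. Together with \eqref{eq:entropy}, it proves the lemma. \qed

\section{Appendix B}

{\bf Proof of Lemma \ref{lem:pde}.} We reverse time, keeping the notation $t$, and put $k=g_s+\sigma_s/2\in C_b^\infty$. For $z=1/v$, the equation \eqref{eq:pde} becomes
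$$
z_t=\tfrac12\pa_s(z^{-2}z_s)+k_s,
$$
with a positive initial condition in $C_b^\infty$ that is bounded away from zero. By the classical theory of quasilinear parabolic equations \cite[Chapter V]{LSU}, there is a unique local solution in $C_b^\infty$. It can be continued as long as $v$, $1/v$ and $v_s$ stay bounded, and these bounds, together with the data, control all higher derivatives. We establish the three bounds.

The maximum principle gives $z\le\sup z(0,\cdot)+T\sup|k_s|$. Next, the function $y=v_s-2k$ satisfies
$$
z_t=-\tfrac12y_s,\qquad v_t=\tfrac12v^2y_s,\qquad y_t=\tfrac12\pa_s(v^2y_s)-2k_t .
$$
Hence, $|y|\le\sup|y(0,\cdot)|+2T\sup|k_t|=:C_1$, and $|v_s|\le C_2:=C_1+2\sup|k|$. Finally, let $c_0=\inf z(0,\cdot)>0$. Integrating $z_t=-y_s/2$ over any interval of length $L$, we see that the integral of $z(t,\cdot)$ over this interval is at least $c_0L-C_1T$. For $L=1+2C_1T/c_0$, every such interval therefore contains a point where $v\le2/c_0$. Thus, $v\le2/c_0+C_2L$ everywhere. \qed

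\end{document}
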